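\documentclass[11pt,letterpaper]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Unequal Budgets and Indivisible Items:\\
Approximate Support for Pareto Optimal Allocations\\
under Additive and Submodular Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Pareto optimal allocation of divisible items among additive agents is a competitive equilibrium for suitable anonymous prices and token budgets. We extend this theorem to markets with indivisible items, where exact support can fail.

Suppose that $n\ge3$ additive agents hold a Pareto optimal allocation that splits no item, and that no agent with positive utility values an indivisible item at more than a fraction $\mu<1/2$ of that utility. We compute, in polynomial time, prices and budgets at which no agent can raise her utility by a factor larger than $1/(1-(2\mu)^{1/(n-2)})$. For every $n\ge3$ and $0<\mu<1/2$, this becomes false if $2\mu$ is replaced by a number below $\mu/250$. When divisible items are split, the excess of our bound over $1$ is divided by the smallest share. Thus $\mu=0$ recovers exact support for divisible items.

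For monotone submodular valuations of curvature at most $c$ over indivisible items, we achieve a factor that is always $O(n)$. For fixed $n$ it tends to $1+c$ as items become small to their holders, and no smaller limit holds for all $n$.
\end{abstract}

\section{Introduction}

A planner has chosen a Pareto optimal allocation of items, some of which cannot be divided, and wants to sustain it by posting one price per item and handing out tokens that have no other use.

Whether this is possible has been studied in several settings:
\begin{enumerate}
\item For convex economies the answer is the second welfare theorem of Arrow and Debreu \cite{Arrow,Debreu}. Recent versions cover piecewise linear concave utilities \cite{CKKR} and lotteries over discrete resources \cite{MP}.

\item Andelman, Feldman, Fiat and Mansour \cite{AFFM} treat divisible items with strictly positive additive valuations. They support every Pareto optimal allocation by prices and budgets found in polynomial time. Barman, Krishnamurthy and Vaish \cite{BKV} had derived such a theorem from linear programming duality; see also \cite{SSH}. These results apply to indivisible items only when no \emph{fractional} allocation dominates the given one. Indivisible items and submodular valuations are raised as open directions in \cite{AFFM}.

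\item Babaioff, Nisan and Talgam-Cohen \cite[Theorem 4.4]{BNT} support every Pareto optimal allocation of indivisible items between \emph{two} additive agents. They also show that this fails for two agents with general preferences \cite[Theorem 3.6]{BNT2}. Exact support is known as well when each agent consumes a single item together with money that she values \cite{MT}.

\item Starr \cite{Starr} obtains approximate equilibria with nonconvex preferences, and Anderson \cite{Anderson} proves second welfare theorems for such preferences. This line of work is aimed at economies with many agents relative to the number of goods.
\end{enumerate}

We allow any number of agents and items, keep the planner's allocation unchanged, and ask for a guarantee for \emph{every} agent. Prices and budgets \emph{$\alpha$-support} an allocation if each agent can afford her bundle and cannot afford one worth more than $\alpha$ times as much. The \emph{item size} $\mu$ is the largest ratio between an agent's value for one indivisible item and her value for her bundle, among agents for whom the latter is positive. Let $\sigma$ be the smallest nonzero share of an item that anyone holds. If all items are indivisible, then $\sigma=1$.

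\vspace{0.1in}
\noindent{\bf Main result:} Let $n\ge3$ agents have nonnegative additive valuations over divisible and indivisible items. Every Pareto optimal allocation with item size $\mu<1/2$ is $\alpha$-supported, by prices and budgets computable in polynomial time, for
\[
\alpha=1+\frac1\sigma\cdot\frac{\rho}{1-\rho},\qquad \rho=(2\mu)^{1/(n-2)}.
\]
For $\sigma=1$ this is tight up to the constant multiplying $\mu$: for every $n\ge3$ and $0<\mu<1/2$, no factor below $1/(1-(\mu/250)^{1/(n-2)})$ can be guaranteed.
\vspace{0.1in}

The theorem of \cite{AFFM} is the case $\mu=0$. A toy example shows why $\alpha$ must sometimes exceed $1$.
\begin{itemize}
\item Agent 1 holds three apples, agent 2 holds three bananas, and agent 3 holds two cherries. No fruit can be cut. The values of one apple, banana and cherry are $(3,0,5)$ for agent 1, $(5,3,0)$ for agent 2, and $(0,3,5)$ for agent 3.

\item Every other allocation hurts someone. If nobody is hurt, agent 3 keeps a cherry. Then agent 1 needs at least two apples, so agent 2 needs at least two bananas, so agent 3 needs both cherries. It follows that agents 1 and 2 also keep everything.

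\item Let $p_a,p_b,p_c\ge0$ be the average prices of the three kinds of fruit. Agent 1 gains $1$ by exchanging her apples for two cherries. Agent 2 gains $1$ by exchanging her bananas for the two cheapest apples. Agent 3 gains $1$ by exchanging her dearer cherry for the two cheapest bananas. Making all three exchanges unaffordable requires $p_c<2p_b<\frac43p_a<\frac89p_c$, which is impossible.
\end{itemize}

With three agents and no split items, the worst-case error $\alpha-1$ is linear in $\mu$. One might expect the same for any fixed number of agents, since rounding a fractional trade costs each agent only one item. The true rate is $\mu^{1/(n-2)}$. Budgets can be forced to grow geometrically along a chain of agents, until one small item of the richest agent outweighs all that the poorest agent owns.

A different algorithm handles large items and submodular valuations.

\vspace{0.1in}
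\noindent{\bf Second result:} Let all items be indivisible, and let the valuations be monotone and submodular with curvature at most $c$. Take a Pareto optimal allocation in which each item is worth at most a fraction $\nu\in(0,1]$ of its holder's bundle to that holder. It is $\alpha$-supported, in polynomial time with value queries, for
\[
\alpha=1+c+\frac{3\rho}{1-\rho},\qquad \rho=\Bigl(\frac{\nu}{1+\nu}\Bigr)^{1/(n+1)}.
\]
The limit $1+c$ as $\nu\to0$ cannot be lowered for all $n$ simultaneously.
\vspace{0.1in}

One may always take $\nu=1$ and $c=1$, and additive valuations have $c=0$.

Recap: exact support was known for additive agents when items are divisible or there are two agents. We determine, up to absolute constants, the worst-case error for any larger number of additive agents with indivisible items. For $0<\mu\le1/4$ it is $\Theta(\mu^{1/(n-2)})$ when $n-2\le\ln(1/\mu)$, and $\Theta(n/\ln(1/\mu))$ otherwise. With no bound on item size it is $\Theta(n)$. We know of no earlier bounds of this kind.

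\subsection{Roadmap}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:upper} constructs the prices and budgets of the main result, starting with an overview in Section~\ref{sec:overview}. Section~\ref{sec:lower} gives the matching examples. Section~\ref{sec:sub} treats submodular valuations, and Section~\ref{sec:discussion} lists the remaining questions.

\section{Model and Problem}\label{sec:model}

There are $n$ agents and $m$ items, each either divisible or indivisible. A \emph{fractional bundle} is a vector $z\in[0,1]^m$. It is a \emph{bundle} if $z_j\in\{0,1\}$ for every indivisible item $j$. An \emph{allocation} $x$ consists of bundles $x_1,\dots,x_n$ with $\sum_i x_{i,j}\le1$ for all $j$. Inequalities between vectors are coordinatewise.

Until Section~\ref{sec:sub}, valuations are additive: $v_i(z)=\sum_j v_{i,j}z_j$ with $v_{i,j}\ge0$. An allocation is \emph{Pareto optimal} if no allocation is at least as good for every agent and better for some agent. The competing allocations must also respect indivisibility.

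\subsection{Main problem}

We are given a Pareto optimal allocation $x$ and wish to support it with as small a factor as possible.

\begin{definition}
Prices $p\ge0$ and budgets $b\ge0$ \emph{$\alpha$-support} $x$ if every item with a positive price is fully allocated and, for every agent $i$,
\[
p\cdot x_i\le b_i\qquad\text{and}\qquad v_i(z)\le\alpha\,v_i(x_i)\ \text{ for all bundles $z$ with }p\cdot z\le b_i.
\]
If such $p$ and $b$ exist, then $x$ is \emph{$\alpha$-supportable}.
\end{definition}

For $\alpha=1$ this is a competitive equilibrium. For larger $\alpha$ it is the standard demand-approximate relaxation; see, e.g., \cite{GTV}. Our constructions always use $b_i=p\cdot x_i$.

\begin{definition}
The \emph{item size} and the \emph{smallest share} of $x$ are
\[
\mu=\max\Bigl\{\frac{v_{i,j}}{v_i(x_i)}: v_i(x_i)>0,\ j\text{ indivisible}\Bigr\},
\qquad \sigma=\min\{x_{i,j}:x_{i,j}>0\}.
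\]
If the relevant set is empty, we put $\mu=0$ or $\sigma=1$, respectively.
\end{definition}

Existence statements hold for real data. Running times refer to rational data written in binary.

\section{Prices and Budgets that Approximately Support Pareto Optimal Allocations}\label{sec:upper}

\subsection{Overview}\label{sec:overview}

We look for prices with a linear program (Section~\ref{sec:lp}). If it is infeasible, duality gives a fractional trade in which each participant $i$ moves a fraction $y_i$ of the way toward a fractional bundle that is $\alpha$ times as good as her own. We want to round this trade and contradict Pareto optimality. Rounding costs one item per participant, except for one participant of our choice (Section~\ref{sec:round}).

The difficulty is that the $y_i$ may be arbitrarily far apart. An agent with tiny $y_i$ gains much less than one item. We cannot scale up the whole trade, because agents with large $y_i$ would run out of items to give.

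We therefore scale each agent separately, using larger multipliers for smaller $y_i$ (Section~\ref{sec:rescale}). The extra supply comes from agents with larger $y_i$, who pay for it out of their own gains. The multipliers leave every agent but one a net gain of at least $\mu$, and the total volume of trade grows by a bounded factor per agent. The new trade is feasible when $\mu$ times the accumulated growth is small enough, and this determines $\alpha$.

\subsection{Normalization and a pricing program}\label{sec:lp}

Call an item \emph{worthless} if nobody values it. By Pareto optimality, every other item is fully allocated, and only to agents who value it. So an agent with $v_i(x_i)=0$ holds only worthless items. We will price worthless items at zero and all other items positively. Such an agent then has budget zero and can buy nothing of value.

We may thus delete these agents and the worthless items. The allocation stays Pareto optimal, and we keep the original values of $n$, $\mu$ and $\sigma$. After scaling the valuations, we have at most $n$ agents and
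\[
v_i(x_i)=1,\qquad v_{i,j}\le\mu\ \text{ for indivisible }j,\qquad x_{i,j}\in\{0\}\cup[\sigma,1].
\]
Every remaining item is valued by some remaining agent.

For a given $\alpha\ge1$, consider the following linear program in $p_j\ge1$, $\lambda_i\ge1$ and $s_{i,j}\ge0$:
\begin{equation}\label{eq:lp}
\lambda_iv_{i,j}\le p_j+s_{i,j}\quad\text{for all }i,j,\qquad\quad
p\cdot x_i+\sum_j s_{i,j}\le\alpha\lambda_i\quad\text{for all }i.
\end{equation}

\begin{lemma}\label{lem:lp}
Any solution of \eqref{eq:lp}, with $b_i=p\cdot x_i$, $\alpha$-supports $x$. If there is no solution, then there are a nonempty set $T$ of agents, weights $y_i>0$ and fractional bundles $z_i$, for $i\in T$, such that
\begin{equation}\label{eq:trade}
v_i(z_i)\ge\alpha\quad(i\in T),\qquad\quad \sum_{i\in T}y_iz_i\le\sum_{i\in T}y_ix_i,
\end{equation}
and at least one of these scalar inequalities is strict.
\end{lemma}

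\begin{proof}
Given a solution, every $z\in[0,1]^m$ with $p\cdot z\le p\cdot x_i$ satisfies
$\lambda_iv_i(z)\le p\cdot z+\sum_j s_{i,j}\le\alpha\lambda_i$.

If there is no solution, Farkas' lemma gives multipliers $f_{i,j}\ge0$ and $y_i\ge0$ for the two families of constraints such that
\[
\sum_i\lambda_i\Bigl(\sum_j v_{i,j}f_{i,j}-\alpha y_i\Bigr)
+\sum_j p_j\sum_i(y_ix_{i,j}-f_{i,j})
+\sum_{i,j}s_{i,j}(y_i-f_{i,j})>0
\]
for all $\lambda\ge1$, $p\ge1$ and $s\ge0$. Hence the coefficient of every variable is nonnegative, and the coefficient of some $\lambda_i$ or $p_j$ is positive. In particular $f_{i,j}\le y_i$ and $y\ne0$. Take $T=\{i:y_i>0\}$ and $z_{i,j}=f_{i,j}/y_i$.
\end{proof}

\noindent{\bf The case $\mu=0$.} This is the known case \cite{BKV,AFFM}. No indivisible item remains after normalization. Suppose that \eqref{eq:lp} is infeasible for $\alpha=1$. Scale the weights so that $y_i\le1$, and give each $i\in T$ the bundle $(1-y_i)x_i+y_iz_i$. Nobody is hurt. Either someone gains, or part of an item is left over and can be given to an agent who values it. This contradicts Pareto optimality.

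\subsection{Rounding a fractional trade}\label{sec:round}

We use the forest rounding of Lenstra, Shmoys and Tardos \cite{LST} and Bez\'akov\'a and Dani \cite{BD}. We include the proof because we need one agent to lose nothing.

\begin{lemma}\label{lem:round}
Let $x'_1,\dots,x'_t$ be fractional bundles whose sum is a bundle. There are bundles $x''_1,\dots,x''_t$ with the same sum such that $v_t(x''_t)\ge v_t(x'_t)$, and $v_k(x''_k)\ge v_k(x'_k)-\mu$ for $k<t$.
\end{lemma}

\begin{proof}
Consider all fractional divisions of the sum that give each agent $k$ value at least $v_k(x'_k)$. Each defines a bipartite graph joining an agent to the items of which she has a positive share. Choose a division with the fewest edges.

Suppose that its graph has a cycle with $\ell$ agents and $\ell$ items. For each item on the cycle, introduce a signed transfer between its two neighbors on the cycle. Keeping $\ell-1$ of the agents indifferent imposes $\ell-1$ homogeneous equations on $\ell$ unknowns, so there is a nonzero solution. Choose its sign so that the last agent does not lose, and scale it up until a share becomes zero. This removes an edge, a contradiction.

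The graph is thus a forest. Root each tree that contains an agent at an agent, with $t$ as the root of her tree. Give each indivisible item in these trees entirely to its parent. An agent can lose only her share of her own parent item, and only if it is indivisible. A root loses nothing.
\end{proof}

\subsection{Rescaling a trade}\label{sec:rescale}

Now let $n\ge3$ and $0<\mu<1/2$. Choose $\tau>1$ and define $\varepsilon,\delta,\alpha$ by
\begin{equation}\label{eq:tau}
1\le2\mu\tau^{n-2}\le1+\mu,\qquad \tau=1+\frac1\varepsilon,\qquad
\delta=\frac\varepsilon\sigma,\qquad \alpha=1+\delta.
\end{equation}
Suppose that \eqref{eq:trade} holds for this $\alpha$. Number the agents so that $T=\{1,\dots,t\}$ and $y_1\ge\dots\ge y_t$. We have $t\ge2$, since $t=1$ would give $z_1\le x_1$ and so $v_1(z_1)\le1$.

Write $Y_k=\sum_{i=k}^t y_i$. Define multipliers, from the last agent to the first, by
\begin{equation}\label{eq:r}
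r_t=r_{t-1}=\frac{\mu}{\delta y_{t-1}},\qquad
r_k=r_{k+1}\,\frac{Y_{k+1}+\varepsilon y_{k+1}}{Y_{k+1}+\varepsilon y_k}\quad(k\le t-2).
\end{equation}
Since $y_k\ge y_{k+1}$, we have $0<r_1\le\dots\le r_t$. Set
\[
w_k=r_ky_k,\qquad d_k=\sum_{i>k}(r_i-r_k)y_i,\qquad q_k=w_k+\frac{d_k}{\sigma}.
\]
All sums over agents in this subsection are within $T$. Note that $0\le d_k\le\sum_{i>k}w_i$. The plan is for agent $k$ to receive $w_kz_k$ and give up $q_kx_k$. The next three lemmas show that the supply suffices, that the gains are large enough, and that the volume is small.

\begin{lemma}\label{lem:supply}
$\sum_k w_kz_k\le\sum_k q_kx_k$.
\end{lemma}

\begin{proof}
We first show that, for each $\ell\in\{1,\dots,t\}$,
\begin{equation}\label{eq:suffix}
\sum_{i\ge\ell}y_iz_i\le\sum_{i\ge\ell}y_ix_i+\frac{Y_\ell}{\sigma}\sum_{k<\ell}x_k.
\end{equation}
Fix an item $j$. If no agent $k<\ell$ holds any of $j$, then coordinate $j$ of \eqref{eq:suffix} follows from \eqref{eq:trade}. Otherwise $\sum_{k<\ell}x_{k,j}\ge\sigma$. The right side is then at least $Y_\ell$, and the left side is at most $Y_\ell$ because $z_{i,j}\le1$.

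Put $r_0=0$, multiply \eqref{eq:suffix} by $r_\ell-r_{\ell-1}\ge0$, and sum over $\ell$. The coefficient of $z_k$ is $r_ky_k=w_k$. The coefficient of $x_k$ is
\[
w_k+\frac1\sigma\sum_{\ell>k}(r_\ell-r_{\ell-1})Y_\ell
=w_k+\frac1\sigma\sum_{i>k}(r_i-r_k)y_i=q_k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gain}
For $k<t$ we have $\varepsilon w_k=\sigma\mu+d_k$ and $\alpha w_k-q_k=\mu$. Moreover, $\alpha w_t-q_t>0$.
\end{lemma}

\begin{proof}
The first identity holds for $k=t-1$, since $d_{t-1}=0$ and $w_{t-1}=\sigma\mu/\varepsilon$. For $k\le t-2$, the recurrence \eqref{eq:r} gives
\[
\varepsilon(w_k-w_{k+1})=(r_{k+1}-r_k)Y_{k+1}=d_k-d_{k+1},
\]
so the identity follows by downward induction. Finally, $\alpha w_k-q_k=(\varepsilon w_k-d_k)/\sigma$. This equals $\mu$ for $k<t$, and it is positive for $k=t$ because $d_t=0$.
\end{proof}

\begin{lemma}\label{lem:volume}
$\sum_{k\ge2}w_k\le\sigma$.
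\end{lemma}

\begin{proof}
Let $W_k=\sigma\mu+\sum_{i\ge k}w_i$. Since $w_t\le w_{t-1}=\sigma\mu/\varepsilon$,
\[
W_t\le W_{t-1}\le\sigma\mu(1+2/\varepsilon)\le2\sigma\mu\tau.
\]
For $k\le t-2$, Lemma~\ref{lem:gain} gives $\varepsilon w_k\le W_{k+1}$, and hence $W_k\le\tau W_{k+1}$. Using $t\le n$, $n\ge3$ and \eqref{eq:tau}, we get
\[
W_2\le2\sigma\mu\tau^{\max\{1,t-2\}}\le2\sigma\mu\tau^{n-2}\le\sigma(1+\mu).
\]
Subtracting $\sigma\mu$ proves the claim.
\end{proof}

\begin{proposition}\label{prop:feasible}
Program \eqref{eq:lp} is feasible for the value of $\alpha$ in \eqref{eq:tau}.
\end{proposition}

\begin{proof}
Otherwise Lemma~\ref{lem:lp} gives \eqref{eq:trade}, and the three lemmas above apply. Define
\[
x'_k=(1-q_k)x_k+w_kz_k\quad(2\le k\le t),\qquad
x'_1=x_1+\sum_{k\ge2}(q_kx_k-w_kz_k).
\]
These vectors sum to the bundle $\sum_{k\in T}x_k$. By Lemma~\ref{lem:supply},
\begin{equation}\label{eq:first}
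x'_1\ge(1-q_1)x_1+w_1z_1.
\end{equation}

We check that all the vectors are nonnegative, which makes them fractional bundles. For $k\ge2$, Lemma~\ref{lem:volume} gives $q_k\le\frac1\sigma\sum_{i\ge k}w_i\le1$. For agent 1, fix an item $j$. If $x_{1,j}=0$, then $x'_{1,j}\ge0$ by \eqref{eq:first}. Otherwise $x'_{1,j}\ge\sigma-\sum_{k\ge2}w_k\ge0$.

Each $v_k$ is a linear function with nonnegative coefficients, so $v_k(x'_k)\ge1-q_k+\alpha w_k$ for every $k$. For $k=1$ this follows from \eqref{eq:first}, even if $q_1>1$. By Lemma~\ref{lem:gain}, agents $1,\dots,t-1$ have value at least $1+\mu$, and agent $t$ has value more than $1$.

Apply Lemma~\ref{lem:round}, and let agents outside $T$ keep their bundles. The resulting allocation hurts nobody and benefits agent $t$. This contradicts Pareto optimality.
\end{proof}

\subsection{Computing the prices and budgets}

Let $\rho=(2\mu)^{1/(n-2)}$. The values of $\tau$ allowed by \eqref{eq:tau} form an interval with left endpoint $1/\rho$ and length at least $\mu/(2n)$. Bisection finds a rational point in it with polynomially many bits. For this $\tau$ we have $\varepsilon\le\rho/(1-\rho)$. It remains to solve the single linear program \eqref{eq:lp}; the rescaling and rounding are needed only in the analysis. Together with the case $\mu=0$, this proves the following.

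\begin{theorem}\label{thm:main}
Let $x$ be a Pareto optimal allocation of divisible and indivisible items among $n\ge3$ agents with nonnegative additive valuations. Suppose that $x$ has item size $\mu<1/2$ and smallest share $\sigma$, and put $\rho=(2\mu)^{1/(n-2)}$. Then prices and budgets that $\bigl(1+\frac{\rho}{\sigma(1-\rho)}\bigr)$-support $x$ exist and can be computed in polynomial time.
\end{theorem}

\noindent{\bf Remark:} For two agents, the combination prices $p_j=v_{1,j}+v_{2,j}$ of \cite{BNT} give exact support whatever $\mu$ and $\sigma$ are. If agent 1 could afford a bundle $z$ with $v_1(z)>v_1(x_1)$, then $v_2(z)<v_2(x_1)$. Giving $z$ to agent 1 and the rest to agent 2 would benefit both.

\section{Lower Bounds}\label{sec:lower}

Throughout Sections~\ref{sec:three}--\ref{sec:chop}, fix $n\ge3$ and $0<\mu\le1/2$, and put
\[
\tau=(250/\mu)^{1/(n-2)},\qquad \delta=\frac1{\tau-1}.
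\]
For each $1\le\alpha<1+\delta$ we construct an allocation that has item size at most $\mu$, splits no item, and is not $\alpha$-supportable. Every other allocation will hurt some agent. We first use some divisible items, and remove them afterwards.

\subsection{Three agents}\label{sec:three}

Take the toy example. Give each agent a divisible item that only she values, so that her utility becomes $5/\mu\ge10$; omit this item if its value would be zero. The item size is $\mu$, and every other allocation still hurts someone. At any prices, some agent can afford to gain $1$. So no factor below $1+\mu/5$ is possible. This suffices, since $\delta=\mu/(250-\mu)<\mu/5$.

\subsection{Four or more agents}

Define
\[
L=\lceil\delta\rceil,\qquad K=n-3L,\qquad B=L\tau^K,\qquad
\omega=\frac{B-2}{\delta},\qquad N=\lceil1/\mu\rceil.
\]

\begin{lemma}\label{lem:param}
If $n\ge4$, then $K\ge1$ and $\omega\ge3/\mu\ge2N$.
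\end{lemma}

\begin{proof}
Since $L-1<\delta$, we have $\tau^{3(L-1)}\le(1+1/\delta)^{3\delta}\le e^3$. Also $\delta\tau=\delta+1\le2L$. Hence
\[
\frac B\delta=\frac{L}{\delta\tau}\cdot\frac{\tau^{n-2}}{\tau^{3(L-1)}}\ge\frac{125}{e^3\mu}\ge\frac6\mu.
\]
If $\delta\le1$, then $K=n-3\ge(n-2)/2\ge1$, and $B\ge\sqrt{250/\mu}>4$. If $\delta>1$, then $B\ge12\delta>\max\{4,L\}$, which again forces $K\ge1$. In both cases $\omega\ge B/(2\delta)\ge3/\mu$. Finally, $N\le1/\mu+1\le3/(2\mu)$.
\end{proof}

Choose $\eta\in(0,1)$ with $\alpha<1+\delta-\eta$, and put
\[
\Lambda=\frac{LN}{\eta}\Bigl(1+\frac1\eta\Bigr)^K,\qquad M=(1+\delta)L\Lambda.
\]
The market has four kinds of agents. Some items carry a \emph{weight}, which is used to define values. All values not listed are zero.
\begin{itemize}
\item \emph{Poor agent} $s=1,\dots,L$ holds a divisible item $E_s$ of weight $1$. She values $E_s$ at $1$, and the item $D_s$ below at $M$.
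\item \emph{Middle agent} $k=1,\dots,K$ holds a divisible item $C_k$ of weight $L\tau^{k-1}/\delta$. She values $E_1,\dots,E_L,C_1,\dots,C_k$ at their weights.
\item Each of $L$ \emph{rich agents} holds $N$ indivisible \emph{gems} of weight $2$ each, and a divisible item of weight $\omega-2N$, omitted if this is zero. She values her own items and $E_1,\dots,E_L,C_1,\dots,C_K$ at their weights.
\item \emph{Dealer} $s=1,\dots,L$ holds a divisible item $D_s$, which has no weight. She values $D_s$ at $1$ and every gem at $\mu$.
\end{itemize}
There are $3L+K=n$ agents, and the item size is $\mu$ by Lemma~\ref{lem:param}. By induction on $k$, the items $E_1,\dots,E_L,C_1,\dots,C_k$ have total weight $L\tau^k$.

\begin{lemma}
Every other allocation hurts some agent.
\end{lemma}

\begin{proof}
Consider an allocation that hurts nobody, and let $g$ be the number of dealers who receive a gem. If dealer $s$ receives none, she keeps all of $D_s$, and so poor agent $s$ keeps all of $E_s$. The middle and rich agents together therefore gain weight at most $g$ from the poor agents, and lose weight at least $2g$ to the dealers. Their total utility is at most the weight they hold, with equality in the original allocation. Hence $g=0$.

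So the dealers and the poor agents keep their items. Then middle agents $1,\dots,K$, in this order, must keep theirs, and so must the rich agents.
\end{proof}

\begin{lemma}
The allocation is not $\alpha$-supportable.
\end{lemma}

\begin{proof}
Suppose that it is $\alpha$-supported at prices $p$. Let $P_k$ be the total price of $E_1,\dots,E_L,C_1,\dots,C_k$. If an exchange multiplies an agent's utility by more than $\alpha$, then what she buys must cost strictly more than what she sells. We use three such exchanges.
\begin{enumerate}
\item Middle agent $k$ sells an $\eta$ fraction of $C_k$ and buys $E_1,\dots,E_L,C_1,\dots,C_{k-1}$. This multiplies her utility by $1-\eta+\delta$. Hence $\eta\,p(C_k)<P_{k-1}$. It follows that $P_0>0$ and $P_K\le(1+1/\eta)^KP_0$.
\item A rich agent sells one gem and buys $E_1,\dots,E_L,C_1,\dots,C_K$. Her utility becomes $\omega-2+B=(1+\delta)\omega$. Hence every gem costs less than $P_K$.
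\item Dealer $s$ sells an $\eta$ fraction of $D_s$ and buys all the gems. Her utility becomes $1-\eta+LN\mu\ge1-\eta+\delta$. Hence $\eta\,p(D_s)<LNP_K$, and so $p(D_s)<\Lambda P_0$.
\end{enumerate}
Some poor agent $s$ has budget at least $P_0/L$. She can afford a $1/(L\Lambda)$ fraction of $D_s$, which is worth $1+\delta>\alpha$ to her. This is a contradiction.
\end{proof}

\subsection{Indivisible items and positive values}\label{sec:chop}

Given $\alpha<1+\delta$, build one of the markets above for some $\alpha'\in(\alpha,1+\delta)$. Cut each divisible item into $Q$ equal indivisible pieces. Every other allocation still hurts someone, and for large $Q$ the item size is still at most $\mu$.

Suppose that the allocation is $\alpha$-supported in the new market. Keep the budgets, and price each original item at the total price of its pieces. Given an affordable bundle $z$ of the original market, replace each divisible share $z_j$ by the $\lfloor Qz_j\rfloor$ cheapest pieces of item $j$. This does not raise the cost, and lowers the value to agent $i$ by at most $\sum_j v_{i,j}/Q$. All utilities in the examples are positive. So for large $Q$ the original allocation would be $\alpha'$-supported, a contradiction.

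Finally, raise every zero value to a tiny positive number. Each agent already valued all her own items, so her utility is unchanged and support only becomes harder. The item size is unaffected. There are now finitely many allocations, so each of the others still hurts someone. We have proved the following.

\begin{theorem}\label{thm:lower}
Let $n\ge3$, $0<\mu\le1/2$ and $1\le\alpha<1/(1-(\mu/250)^{1/(n-2)})$. There is a market of indivisible items and $n$ agents with strictly positive additive valuations in which some Pareto optimal allocation of item size at most $\mu$ is not $\alpha$-supportable.
\end{theorem}

\begin{corollary}
Let $\alpha^*(n,\mu)$ be the infimum of the factors that support all Pareto optimal allocations of indivisible items, with item size at most $\mu$, among $n$ additive agents. For $n\ge3$ and $0<\mu\le1/4$, with absolute implied constants,
\[
\alpha^*(n,\mu)-1=
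\begin{cases}
\Theta\bigl(\mu^{1/(n-2)}\bigr)&\text{if }n-2\le\ln(1/\mu),\\
\Theta\bigl(n/\ln(1/\mu)\bigr)&\text{otherwise.}
\end{cases}
\]
\end{corollary}

\begin{proof}
Put $\xi=\ln(1/\mu)/(n-2)$. Theorems~\ref{thm:main} and~\ref{thm:lower} bound $\alpha^*-1$ above and below by expressions $1/(e^{\xi'}-1)$ in which $\xi/2\le\xi'\le5\xi$ and $|\xi'-\xi|\le\ln250$. Such an expression is $\Theta(e^{-\xi})$ for $\xi\ge1$ and $\Theta(1/\xi)$ for $\xi<1$.
\end{proof}

\subsection{Split items}

Some dependence on $\sigma$ in Theorem~\ref{thm:main} is necessary, because all shares of a divisible item carry the same unit price.

\begin{proposition}\label{prop:sigma}
For every integer $N\ge2$ and every $1\le\alpha<2$, there is a Pareto optimal allocation among four additive agents, with $\mu=1/N$ and $\sigma=1/(N+2)$, that is not $\alpha$-supportable.
\end{proposition}

\begin{proof}
Choose $\eta\in(0,2-\alpha)$. There are $N$ indivisible gems and two divisible items $D$ and $E$.
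\begin{itemize}
\item A rich agent holds the gems. She values each at $1$, and $E$ at $N+1$.
\item A dealer holds $D$. She values it at $1$, and each gem at $1/N$.
\item A poor agent holds a share $\sigma$ of $E$. She values $E$ at $1/\sigma$, and $D$ at $2N/(\sigma\eta)$.
\item A fourth agent holds the rest of $E$ and values only $E$.
\end{itemize}
If nobody is hurt, the fourth agent keeps her share. The rich agent then gets value at most $\sigma(N+1)<1$ from $E$, so she keeps the gems. Then the dealer keeps $D$, and the poor agent keeps her share. Thus the allocation is Pareto optimal.

Under $\alpha$-support, every gem costs less than $p(E)$, since exchanging it for $E$ doubles the rich agent's utility. The dealer cannot afford to exchange an $\eta$ fraction of $D$ for all the gems, so $\eta\,p(D)<Np(E)$. The poor agent can then afford a $\sigma\eta/N$ fraction of $D$, which doubles her utility, a contradiction.
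\end{proof}

\section{Submodular Valuations and Large Items}\label{sec:sub}

In this section all items are indivisible, and the Pareto optimal allocation consists of sets $X_1,\dots,X_n$. Each $v_i$ is monotone and submodular with $v_i(\emptyset)=0$, and is accessed by value queries. For a set function $v$, write $v(j\mid S)=v(S\cup\{j\})-v(S)$. The \emph{curvature} \cite{CC} is at most $c\in[0,1]$ if $v_i(j\mid S)\ge(1-c)v_i(\{j\})$ whenever $j\notin S$.

Fix $\nu\in(0,1]$ such that $v_i(\{j\})\le\nu\,v_i(X_i)$ for all $i$ and all $j\in X_i$. We assume nothing about the size of an item to agents who do not hold it.

\subsection{Item weights and greedy offers}

Call agent $i$ \emph{active} if $v_i(X_i)>0$, and in that case scale so that $v_i(X_i)=1$. Order $X_i$ arbitrarily, and let the \emph{weight} $w_j$ of $j\in X_i$ be its marginal value to $i$ given its predecessors. Then $w(X_i)=1$ and $w_j\le v_i(\{j\})\le\nu$. Items not held by an active agent have weight zero.

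Let $h_i(S)=v_i(X_i\cup S)-v_i(X_i)$. This function is monotone and submodular, and hence subadditive. For an active agent $i$, a set $R\subseteq X_i$, and a set $S$ disjoint from $X_i$,
\begin{equation}\label{eq:exchange}
1-w(R)+h_i(S)\ \le\ v_i\bigl((X_i\setminus R)\cup S\bigr)\ \le\ 1-(1-c)w(R)+h_i(S).
\end{equation}
For the left inequality, submodularity gives $v_i(X_i\setminus R)\ge w(X_i\setminus R)$, and adding $S$ gains at least $h_i(S)$. For the right inequality, putting back each $j\in R$ gains at least $(1-c)w_j$.

An item of weight zero can be taken away without hurting anyone. By Pareto optimality, $h_i(\{j\})=0$ for every such item $j$ and every agent $i$. We will price exactly these items at zero. An inactive agent then has budget zero and can buy nothing of value, so we consider only active agents from now on.

Let $X_k^+$ be the set of items of positive weight in $X_k$. For each pair $k\ne i$, order $X_k^+$ greedily: the next item maximizes $h_i(j\mid S)/w_j$, where $S$ is the set already chosen. For $a>0$, the \emph{offer} $S_{k,i}(a)$ is the shortest prefix of weight at least $a$, or all of $X_k^+$ if $a>1$. Its weight is less than $a+\nu$. Its value $G_{k,i}(a)=h_i(S_{k,i}(a))$ is nondecreasing in $a$. The next bound is the usual analysis of this greedy rule, as in \cite{Wolsey}.

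\begin{lemma}\label{lem:greedy}
For every $Z\subseteq X_k^+$, we have $h_i(Z)\le G_{k,i}(a)\,\bigl(1+w(Z)/a\bigr)$.
\end{lemma}

\begin{proof}
Let $S=S_{k,i}(a)$. If $S=X_k^+$, the claim follows from monotonicity. Otherwise $w(S)\ge a$. For $j\in X_k^+\setminus S$, the ratio $h_i(j\mid S)/w_j$ is at most the ratio at which each item of $S$ was chosen. It is therefore at most the weighted average $h_i(S)/w(S)\le G_{k,i}(a)/a$. Now use $h_i(Z)\le h_i(S)+\sum_{j\in Z\setminus S}h_i(j\mid S)$.
\end{proof}

\subsection{Thresholds from the absence of trading cycles}

The following lemma finds a cycle by following pointers, as in top trading cycles \cite{SS}. A similar passage from a cycle condition to a vector of thresholds appears in small-gain theorems \cite{DRW}.

\begin{lemma}\label{lem:threshold}
For every nonempty set $U$ of active agents and every $F>0$, one can compute in polynomial time numbers $(a_i)_{i\in U}$ with $\min_i a_i=F$ and $G_{k,i}(a_k)\le a_i+\nu$ for all distinct $i,k\in U$.
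\end{lemma}

\begin{proof}
Start with $a_i=F$ for all $i$. While some pair violates the inequality, raise $a_i$ to $G_{k,i}(a_k)-\nu$ and let $i$ point to $k$, replacing any earlier pointer of $i$. Agent $i$ has at most $m$ possible offers in total, so there are at most $nm$ updates.

The thresholds only increase. So at the end, $G_{k,i}(a_k)\ge a_i+\nu$ whenever $i$ points to $k$. If every threshold has been raised, the pointers contain a cycle. Let each agent $i$ on the cycle receive $S_{k,i}(a_k)$ from the agent $k$ she points to. She gives away one offer, of weight less than $a_i+\nu$. By \eqref{eq:exchange}, everyone on the cycle gains, contradicting Pareto optimality. Hence some threshold still equals $F$.
\end{proof}

\subsection{Pricing tier by tier}

Let $\rho=(\nu/(1+\nu))^{1/(n+1)}$ and $\delta_*=\frac32\cdot\frac{\rho}{1-\rho}$. The function
\[
\Phi(\delta)=\frac{\nu n}{\delta}\Bigl(1+\frac1\delta\Bigr)^n
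\]
decreases from $\infty$ to $0$ on $(0,\infty)$. We have $n\binom{n}{s-1}\le s\binom{n+1}{s}$ and $s\le\frac89(\frac32)^s$ for integers $s\ge1$. Therefore
\[
\Phi(\delta_*)=\nu\sum_{s=1}^{n+1}n\binom{n}{s-1}\delta_*^{-s}
\le\frac{8\nu}9\left[\Bigl(1+\frac{3}{2\delta_*}\Bigr)^{n+1}-1\right]=\frac89.
\]
By bisection, choose a rational $\delta$ with polynomially many bits and $\frac89\le\Phi(\delta)\le1$. Then $\delta\le\delta_*$. Put $\tau=1+1/\delta$.

Start with $U$ equal to the set of active agents, and repeat the following until $U$ is empty.
\begin{enumerate}
\item Apply Lemma~\ref{lem:threshold} with $F=\nu\tau$, and put $\beta_i=1/a_i$. Number the agents of $U$ so that $\beta_1\le\dots\le\beta_t=1/(\nu\tau)$.
\item Let $B_\ell=n+\sum_{k<\ell}\beta_k$, and find $\ell$ with $B_\ell\le\delta\beta_\ell$. Agents $\ell,\dots,t$ form the next \emph{tier}.
\item For each agent $k$ in this tier, set $p_j=\theta\beta_kw_j$ for $j\in X_k$, and $b_k=\theta\beta_k$. For the first tier use $\theta=1$. For later tiers, choose $\theta$ so that the largest budget in the tier is half the smallest positive price set so far.
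\item Remove the tier from $U$.
\end{enumerate}

\begin{lemma}
Step 2 always succeeds, and the resulting prices and budgets $(1+c+2\delta)$-support the allocation.
\end{lemma}

\begin{proof}
If the condition in step 2 fails for every $\ell<t$, then $B_{\ell+1}=B_\ell+\beta_\ell\le\tau B_\ell$ for all these $\ell$. Since $\Phi(\delta)\le1$, we get $B_t\le n\tau^{n-1}\le\delta/(\nu\tau)=\delta\beta_t$. So $\ell=t$ works.

Now take an active agent $i$, and use the notation of the round in which her tier was formed. Let $Z$ be a set that she can afford. It contains no item of positive weight from an earlier tier. Put $R=X_i\setminus Z$, and $Z_k=Z\cap X_k^+$ for $k\in U\setminus\{i\}$. Her budget constraint gives
\[
\sum_{k\ge\ell,\ k\ne i}\beta_kw(Z_k)\le\beta_iw(R).
\]
Since $a_i\ge\nu\tau$, we have $G_{k,i}(a_k)\le a_i+\nu\le(1+1/\tau)/\beta_i$. Subadditivity and Lemma~\ref{lem:greedy} now give
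\begin{align*}
h_i(Z\setminus X_i)
&\le\frac{1+1/\tau}{\beta_i}\sum_{k\in U\setminus\{i\}}\bigl(1+\beta_kw(Z_k)\bigr)\\
&\le\frac{1+1/\tau}{\beta_i}\bigl(B_\ell+\beta_iw(R)\bigr)
\ \le\ \Bigl(1+\frac1\tau\Bigr)\bigl(\delta+w(R)\bigr).
\end{align*}
Here we used $w(Z_k)\le1$ for $k<\ell$, and $B_\ell\le\delta\beta_\ell\le\delta\beta_i$. By \eqref{eq:exchange}, $w(R)\le1$ and $(1+\delta)/\tau=\delta$,
\[
v_i(Z)\le1+\Bigl(1+\frac1\tau\Bigr)\delta+\Bigl(c+\frac1\tau\Bigr)w(R)\le1+c+2\delta.\qedhere
\]
\end{proof}

There are at most $n$ rounds, and each adds polynomially many bits to $\theta$. This yields the second result.

\begin{theorem}\label{thm:sub}
Let $n$ agents have monotone submodular valuations of curvature at most $c$ over indivisible items, with $v_i(\emptyset)=0$. Let $X$ be Pareto optimal, and let $\nu\in(0,1]$ satisfy $v_i(\{j\})\le\nu v_i(X_i)$ for all $i$ and $j\in X_i$. Put $\rho=(\nu/(1+\nu))^{1/(n+1)}$. Then prices and budgets that $\bigl(1+c+\frac{3\rho}{1-\rho}\bigr)$-support $X$ exist and can be computed in polynomial time with value queries.
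\end{theorem}

Taking $\nu=1$ gives a factor of at most $2+3(n+1)/\ln2$ for every Pareto optimal allocation. Theorem~\ref{thm:lower} with $\mu=1/2$ gives a lower bound of $\Omega(n)$. So, with no bound on item size, the worst-case factor for indivisible items is $\Theta(n)$ for both additive and submodular valuations.

\subsection{The curvature term is necessary}

The factor $1+c$ is familiar from the analysis of the greedy algorithm \cite{CC}. Here it is a limit on every choice of prices and budgets.

\begin{theorem}
For every $c\in(0,1]$ and $1\le\alpha<1+c$ there is an $n$ with the following property. For every $\mu>0$, some market of indivisible items, with $n$ monotone submodular agents of curvature at most $c$, has a Pareto optimal allocation $X$ that is not $\alpha$-supportable, although $v_i(\{j\})\le\mu v_i(X_i)$ for all agents $i$ and all items $j$.
\end{theorem}

\begin{proof}
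Choose $\gamma\in(\alpha,1+c)$. Choose an integer $L\ge3$ with $\kappa=(\gamma-c)/(1-2/L)<1$, and an integer $\ell\ge2$ with $4\kappa^{\ell-1}<1$. The agents form layers $0,\dots,\ell$. Layer $0$ has one agent, and every other layer has $L$ agents. The layer \emph{before} layer $s\ge1$ is layer $s-1$, and the layer before layer $0$ is layer $\ell$. Each agent holds $Q$ items, where $Q$ is a large multiple of $L^\ell$.

Suppose that a set contains a fraction $f$ of an agent's own items, and a fraction $g$ of the items of the layer before hers. Its value to her is
\[
f+2L^\ell g\quad\text{in layer }0,\qquad\qquad f+\gamma g-cfg\quad\text{in the other layers}.
\]
The first function is additive. The marginal values of the second are proportional to $1-cg$ and to $\gamma-cf$, so it is monotone and submodular with curvature at most $c$. Every agent has utility $1$, and no item is worth more than $2L^\ell/Q\le\mu$.

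To prove Pareto optimality, take an allocation that hurts nobody. Let $\phi_s$ be the fraction of the items of layer $s$ that have left their holders. The fractions $g$ of the agents in layer $s\ge1$ sum to at most $\phi_{s-1}$. Each such agent has $f+\gamma g-cfg\ge1$, which implies both
\[
1-f\le2g\qquad\text{and}\qquad(1-f)(1-cg)\le(\gamma-c)g.
\]
The first inequality gives $\phi_s\le2\phi_{s-1}/L\le2/L$ for $s\ge1$. In layers $s\ge2$ we thus have $g\le2/L$, and the second inequality gives $\phi_s\le\kappa\phi_{s-1}/L$. The agent in layer $0$ is not hurt, so
\[
\phi_0\le2L^\ell\phi_\ell\le4\kappa^{\ell-1}\phi_0.
\]
Hence $\phi_0=0$, and then every $\phi_s$ is zero. No item has moved.

Suppose that $X$ is $\alpha$-supported, and let $P_s$ be the total price of the items of layer $s$. An agent in layer $s\ge1$ values all the items of layer $s-1$ together at $\gamma>\alpha$, so her budget is less than $P_{s-1}$. Thus $P_s<LP_{s-1}$, and $P_\ell<L^\ell P_0$. The agent in layer $0$ can then afford the cheapest $L^{-\ell}$ fraction of the items of layer $\ell$. It is worth $2>\alpha$ to her, a contradiction.
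\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

For a fixed number of additive agents with indivisible items, prices and token budgets support every Pareto optimal allocation with an error that vanishes as the items shrink. The convergence is slow: to guarantee a fixed factor above $1$, it is both necessary and sufficient that the item size be exponentially small in $n$.

Our bounds for additive valuations differ in the constant multiplying $\mu$, which lies between $1/250$ and $2$. We do not know its best value. When divisible items are split, Proposition~\ref{prop:sigma} shows that the error must depend on $\sigma$, but we have not shown that the factor $1/\sigma$ is optimal.

If items are small only to their holders, our bounds on the exponent do not match. Theorem~\ref{thm:sub} gives $1/(n+1)$, and Theorem~\ref{thm:lower} rules out anything larger than $1/(n-2)$ for additive valuations. For submodular valuations, the best limiting factor for a given small $n$ is also open.

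Finally, the argument of Section~\ref{sec:sub} relies on decreasing marginal values. It would be interesting to know how well Pareto optimal allocations of small items can be supported under general subadditive valuations.

\end{document}
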